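# Hidden edges in independence-based causal structure learning under triangle faithfulness

Claude

*Autonomous unpublished manuscript*

## Abstract

Under minimality and triangle faithfulness, a violation of adjacency faithfulness always leaves a trace in the conditional independencies. This paper asks how much of the causal graph can nevertheless go unnoticed. We call edges *hidden* when they violate adjacency faithfulness in the true graph, while the distribution is adjacency faithful to another graph. We prove that the edges of a directed acyclic graph can be the hidden edges of a larger system if and only if they contain no triangle. Linear Gaussian systems suffice, although they have neither pseudo-independent relations nor information equivalences. The largest number of hidden edges on $n$ variables is $n^2/4-O(n)$, and that many can be hidden, all arbitrarily strong, behind fewer than $5n/2$ visible edges. For positive distributions, a true graph without triangles has no hidden edges, but its skeleton can be just as ambiguous.

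*Keywords:* Causality, Bayesian networks, Structure learning, Faithfulness

## 1. Introduction

Independence-based learning removes the edge between two variables once some conditioning set makes them independent [2]. This step is justified by *adjacency faithfulness*, which says that no such set exists for a cause and its direct effect. Ramsey et al. [3] showed that under this assumption, violations of *orientation faithfulness* can be located and reported as ambiguities. Their Conservative PC (CPC) algorithm does so.

Zhang and Spirtes [4] went further. Under minimality and triangle faithfulness, a distribution that is unfaithful to the true Directed Acyclic Graph (DAG) is unfaithful to every DAG. Lemeire et al. [1] built their Adjacency Conservative PC (ACPC) algorithm on this result. They classify violations of adjacency faithfulness by three patterns of Conditional Independencies (CIs): pseudo-independent relations, information equivalences and 2-1 CI patterns. The first two allow some edges to be exchanged for others. The third is assumed to leave no ambiguity.

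Knowing that faithfulness fails, however, is not the same as knowing which part of it fails. Suppose that the distribution is adjacency faithful to some DAG, so that only orientations seem to be in doubt. *Which true edges can be missing from that DAG, and how many?*

We show that the only restriction on the graph of the missing edges is that it has no triangle. The missing edges can make up all but a vanishing fraction of the true graph. This already happens in linear Gaussian models, where the two recognized sources of ambiguity are absent. In particular, the result refutes a conjecture of Spirtes and Zhang [5], according to which no edge can be missing.

Section 2 fixes the terminology. Section 3 introduces hidden edges by an example, and Section 4 characterizes and counts them. Section 5 treats true graphs without triangles. The consequences for learning are drawn in Section 6, and Section 7 discusses related work. The longer proofs are collected in the appendices.

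## 2. Faithfulness and its violations

### 2.1. DAGs and faithfulness conditions

We assume causal sufficiency and use the standard graph terminology [2]. Variables are written as capitals and sets of variables in boldface. Densities are denoted by $f$.

A DAG is *Markovian* for a distribution $P$ if each of its $d$-separations is a CI of $P$. Two non-adjacent variables of a Markovian DAG are independent given the parents of one of them. Two variables are *separable* if they are independent given some set of other variables. Inseparable variables are therefore adjacent in every Markovian DAG.

**Definition 1** (*Faithfulness conditions*). A DAG that is Markovian for $P$ is

- *minimal* if, for each edge $X\to Y$, the variables $X$ and $Y$ are dependent given the other parents of $Y$;
- *adjacency faithful* if no two adjacent variables are separable;
- *triangle faithful* if, whenever $X,Y,Z$ form a triangle and $X\perp\!\!\!\perp Z\mid\mathbf S$, the set $\mathbf S$ contains $Y$ exactly when $Y$ is a non-collider on $\langle X,Y,Z\rangle$.

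We call a DAG *admissible* if it is Markovian, minimal and triangle faithful.

The admissible DAGs are the candidates for the true graph. An adjacency faithful DAG is admissible, and its skeleton consists of the inseparable pairs.

### 2.2. Patterns of adjacency unfaithfulness

We use the three patterns of [1]. Square brackets indicate a CI that fails for every proper subset of its conditioning set.

- An edge $X\to Y$ is a *Pseudo-Independent Relation* (PIR) if $X\perp\!\!\!\perp Y\mid\mathbf W$ for an inclusion-minimal set $\mathbf W$ that $d$-separates $X$ and $Y$ once the edge is deleted.
- An *information equivalence* consists of $\mathbf X\perp\!\!\!\perp Z\mid\mathbf Y,\mathbf W$ and $\mathbf Y\perp\!\!\!\perp Z\mid\mathbf X,\mathbf W$, where $\mathbf X$ and $\mathbf Y$ are disjoint and both depend on $Z$ given $\mathbf W$.
- A *2-1 CI pattern* consists of $[X\perp\!\!\!\perp Y\mid Z,\mathbf W]$ and $[Z\perp\!\!\!\perp Y\mid X,\mathbf U,\mathbf W]$, where $X$ and $Y$ are dependent given $Z,\mathbf U,\mathbf W$.

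### 2.3. Linear Gaussian models

In a linear Gaussian model, each variable is a weighted sum of its parents plus independent centered normal noise of positive variance. Its DAG is minimal exactly when all weights are non-zero. We call a distribution *positive* if it comes from such a model or is strictly positive on finite domains.

**Lemma 1.** *A minimal linear Gaussian model has no information equivalences and no PIRs.*

**Proof.** Information equivalences contradict the intersection property of positive distributions.

Let $X\to Y$ have weight $\beta\ne0$, and let $\mathbf W$ be as in the definition of a PIR. A minimal $d$-separator of two variables consists of their ancestors [6], so $\mathbf W$ contains no descendant of $Y$. Setting $\beta$ to zero while keeping the noise terms therefore leaves $X$ and $\mathbf W$ unchanged, and turns $Y$ into $Y-\beta X$. By $d$-separation, this variable is independent of $X$ given $\mathbf W$. Hence $\operatorname{Cov}(X,Y\mid\mathbf W)=\beta\operatorname{Var}(X\mid\mathbf W)\neq0$. □

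## 3. Hidden edges

Let $G$ be the chain $X\to A\to M\to B\to Y$ together with a common child $C$ of $X$, $M$ and $Y$. Let $X\sim N(0,\sigma^2)$ and, with standard normal noise,

$$
\begin{gathered}
A=X+e_A,\quad M=A+e_M,\quad B=M+e_B,\quad Y=B+e_Y,\\
C=M+\tfrac12(X+Y)+e_C.
\end{gathered}\tag{1}
$$

The density is proportional to $\exp(-Q/2)$, where $Q$ is $X^2/\sigma^2$ plus the five squared noise terms. Four applications of $u^2+v^2=\frac12(u+v)^2+\frac12(u-v)^2$ give

$$
Q=\frac{X^2}{\sigma^2}+\frac{(Y-X)^2}{4}+\frac{(C-X-Y)^2}{2}+\frac{(2M-C)^2}{2}+\frac{(2A-X-M)^2}{2}+\frac{(2B-M-Y)^2}{2}.\tag{2}
$$

The same distribution is therefore generated, with non-zero weights, by the DAG $H$:

$$
X\to Y,\qquad X\to C\leftarrow Y,\qquad C\to M,\qquad X\to A\leftarrow M,\qquad M\to B\leftarrow Y.
$$

The skeleton of $H$ is that of $G$ plus the edge $X-Y$. Appendix B verifies that $G$ is adjacency faithful, and that $X$ and $Y$ are dependent given every set containing $C$. Since $X,Y,C$ is the only triangle of $H$, this DAG is admissible.

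Suppose that $H$ is the true graph. Then $X\to Y$ violates adjacency faithfulness, because $X\perp\!\!\!\perp Y\mid A$. Yet the distribution can be explained by $G$ without any such violation. What fails in $G$ is orientation faithfulness: for instance, $X\perp\!\!\!\perp M\mid C$ holds although $C$ is a collider.

The two explanations make different predictions. Holding $M$ fixed by intervention removes the effect of $X$ on $Y$ in $G$ and leaves it intact in $H$. Nor is the edge weak, since the correlation of $X$ and $Y$ tends to one as $\sigma$ grows.

This leads to the following notion.

**Definition 2** (*Hidden edge*). Let $H$ be admissible for $P$, and suppose that some DAG $G$ is adjacency faithful for $P$. The edges of $H$ whose endpoints are not adjacent in $G$ are called *hidden*.

The hidden edges do not depend on the choice of $G$. They are all the edges of $H$ that violate adjacency faithfulness.

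The example works because a suitably chosen effect of a variable can also be read as the mediator of its causes.

**Lemma 2.** *Let $M$ given $\mathbf R$ be normal with mean $m$, linear in $\mathbf R$, and variance $s^2$. For $\varepsilon>0$, define $C=\varepsilon M+m/\varepsilon+e_C$ with independent $e_C\sim N(0,s^2)$. Then*

$$
f(M\mid\mathbf R)\,f(C\mid\mathbf R,M)=f(C\mid\mathbf R)\,f(M\mid C).
$$

**Proof.** With $v=1+\varepsilon^2$,

$$
(M-m)^2+(C-\varepsilon M-m/\varepsilon)^2=v^{-1}(C-vm/\varepsilon)^2+v(M-\varepsilon C/v)^2 .
$$

After division by $s^2$, the right-hand side describes normal conditionals with variances $vs^2$ and $s^2/v$. □

## 4. Characterization of hidden edges

### 4.1. Restrictions

The first restriction holds for every distribution.

**Theorem 1.** *Let $H$ be triangle faithful and $G$ Markovian for $P$. The edges of $H$ whose endpoints are not adjacent in $G$ contain no triangle.*

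**Proof.** Suppose that $X\to Y\to Z$ and $X\to Z$ are such edges. Then $X$ and $Z$ are independent given the parents in $G$ of one of them. This set does not contain $Y$, which is adjacent to neither in $G$. Since $Y$ is a non-collider in $H$, this contradicts triangle faithfulness. □

The second restriction says where hidden edges can lie.

**Theorem 2.** *If $P$ is positive, the endpoints of every hidden edge have a variable as common child in both $G$ and $H$.*

Appendix A contains the proof.

### 4.2. Characterization

Our main result is that Theorem 1 is the only restriction on the graph formed by the hidden edges.

**Theorem 3.** *Let $D$ be a DAG on $\mathbf V$. The following statements are equivalent.*

1. *For some distribution on a superset of $\mathbf V$, the edges of $D$ are exactly the hidden edges of an admissible DAG.*
2. *$D$ has no triangle.*

*When they hold, the distribution can be chosen linear Gaussian, with at most six additional variables for each distinct non-empty parent set of $D$.*

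We describe the construction here and give the proof in Appendix A. Group the variables of $D$ that have the same non-empty parent set $\mathbf X$ into a *class* $\{Y\}\cup\mathbf U$, where $\mathbf U=\{U_1,\dots,U_r\}$. Each class receives its own additional variables $A,M,B,C,F,Z$, connected as in Table 1.

**Table 1.** The two explanations of one class. If $r=0$, then $F$ and $Z$ are omitted.

| Variable | Parents in $G$ | Parents in $H$ |
|---|---|---|
| $A$ | $\mathbf X$ | $\mathbf X,M$ |
| $M$ | $A$ | $C$ |
| $B$ | $M$ | $M,Y$ |
| $Y$ | $B$ | $\mathbf X,Z$ |
| $F$ | $M,Y$ | $M,Y,\mathbf U$ |
| $U_i$ | $F$ | $\mathbf X,Z$ |
| $Z$ | $Y,\mathbf U$ | none |
| $C$ | $\mathbf X,Y,\mathbf U,M$ | $\mathbf X,Y,\mathbf U$ |

For $r=0$ this is the structure of Section 3. The variables $F$ and $Z$ allow a class of any size to share the same additional variables. In $G$, the $U_i$ have the common cause $F$. In $H$, their common cause is $Z$, a copy of the part of $F$ that $\mathbf X$ does not explain. One noise variance is tuned so that $G$ can produce this copy without an edge from $\mathbf X$.

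All weights of $G$ can be taken small and of the same order. Each edge of $G$ then dominates all other paths between its endpoints, which settles all conditioning sets at once.

### 4.3. Number and strength of hidden edges

A complete bipartite DAG has only one class, so six additional variables hide all of its edges.

**Theorem 4.** *An admissible DAG on $n$ variables has at most $\lfloor n^2/4\rfloor$ hidden edges. Conversely, for every $n\ge10$ and $\delta>0$, there is a linear Gaussian model on $n$ variables with an admissible DAG in which*

- *$\lfloor(n-6)^2/4\rfloor$ edges are hidden;*
- *fewer than $5n/2$ edges are not hidden;*
- *the partial correlation of each hidden edge, given the other parents, exceeds $1-\delta$.*

By the last property, hidden edges are distinct from the weak edges of [1], which are lost only for lack of data. No sample size reveals a hidden edge.

## 5. Ambiguities in absence of triangles

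Suppose that the true DAG is known to have no triangles, and that the distribution is positive. By Theorem 2 there are no hidden edges. A violation of adjacency faithfulness can then be recognized as such, because no DAG at all is adjacency faithful.

One might expect the skeleton of a linear Gaussian model to be identifiable in this case. In fact, the ambiguity is as large as before.

**Theorem 5.** *For every $n\ge10$, some Gaussian distribution on $n$ variables with non-singular covariance matrix has two minimal Markovian DAGs $G$ and $H$, both without triangles, such that $G$ has fewer than $4n$ edges and $H$ has at least $\lfloor(n-8)^2/4\rfloor$ adjacencies that are absent from $G$.*

Both DAGs are admissible, since triangle faithfulness holds vacuously. The bound is optimal up to $O(n)$, because a graph without triangles has at most $n^2/4$ edges [7].

## 6. Consequences for conservative learning

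Consider an algorithm that returns a set of DAGs. A conservative extension of CPC would ideally have two properties:

- (a) The output contains the true DAG whenever that DAG is admissible.
- (b) All DAGs in the output have the true skeleton whenever the true DAG is adjacency faithful.

**Corollary 1.** *No algorithm has both properties, even if it is given the exact distribution of a linear Gaussian model. An algorithm with property (b) can miss a fraction $1-O(1/n)$ of the edges of an admissible true DAG.*

**Proof.** For the distribution of Theorem 4, property (b) forces the skeleton of $G$, whereas (a) requires $H$ to be returned. □

The correctness proof of ACPC [1, Theorem 6] establishes (a) by an argument whose first part asserts (b). Its assumption about PIRs is vacuous here by Lemma 1. The two claims therefore cannot both hold without a further assumption.

The identifiability of 2-1 CI patterns [1, Assumption 3] is what fails in the example of Section 3. There we have

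$$
[X\perp\!\!\!\perp Y\mid A],\qquad [A\perp\!\!\!\perp Y\mid X,C],
$$

while $X$ and $Y$ are dependent given $A,C$. This is a 2-1 CI pattern in which the edge $X-Y$ cannot be identified. The ambiguity is also of a different kind from equivalent edges and equivalent v-structures: adjacencies are added and none is removed.

Theorem 2 shows what can still be concluded. If a positive distribution has an adjacency faithful DAG $G$, then every adjacency of $G$ is certain. So is every non-adjacency, except possibly between the two parents of a v-structure. Theorem 4 shows that this exception can affect almost half of all pairs of variables.

## 7. Related work

The closest work is that of Spirtes and Zhang [5, Section 3]. Their Very Conservative SGS algorithm confirms the apparent non-adjacencies if *every* consistent resolution of the ambiguous triples is Markovian. They conjectured that *one* Markovian resolution suffices. In our terms, this says that hidden edges do not exist. Section 3 refutes the conjecture, and Theorems 3 and 4 determine the extent of its failure. The cancellation behind Lemma 2, in which conditioning on a collider produces an independence, also occurs in the example of their Figure 2.

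Zhang [10] showed that minimality and triangle faithfulness imply Pearl's minimality: no Markovian DAG entails a proper superset of the CIs of the true DAG. Lam [11] compares many such conditions. Raskutti and Uhler [9, Theorem 2.7 of the arXiv text] state that the true DAG has the least possible number of edges under triangle faithfulness and a single-path condition, which they take to hold in the Gaussian setting. By Theorems 4 and 5, this conclusion does not hold for all minimal Gaussian models. It can fail by a factor proportional to $n$.

Ng et al. [8] proved that, in Gaussian models, a weakening of triangle faithfulness places the true skeleton inside the support of the precision matrix. The first step in the proof of Theorem 2 is their observation, stated for positive distributions.

Ambiguous skeletons caused by XOR-like interactions are studied in [1,12,13]. These rely on a failure of the composition property, which cannot occur in Gaussian models.

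Three standard tools enter our proofs: arc reversal in Gaussian networks [14], conditionally independent copies of variables [15], and the expansion of a covariance in walks [16].

## 8. Conclusions

Minimality and triangle faithfulness make unfaithfulness detectable, but they do not tell us whether it concerns the orientations or the skeleton. Every DAG without triangles, and no other, can be hidden behind an adjacency faithful explanation. Neither determinism nor pseudo-independence is needed for this. For positive distributions, excluding triangles from the true graph restores the detection of adjacency unfaithfulness, but not the identification of the skeleton.

Like all exact violations of faithfulness in linear Gaussian models, our examples have special parameter values. They concern what the weakened assumptions guarantee, and make no claim about frequency. We leave open the linear term in the maximal number of hidden edges, and the question of which visible skeletons can hide an edge.

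## Appendix A. Proofs

Each theorem is recalled briefly before its proof.

**Theorem 2.** *For positive $P$, the endpoints of a hidden edge have a common child in both $G$ and $H$.*

**Proof.** Let $X\to Y$ be hidden. We first show that $X$ and $Y$ are dependent given all other variables. If they have a common child in $H$, this follows from triangle faithfulness.

Otherwise, the only factor of $H$ involving both is $f(y\mid x,\mathbf o)$, where $\mathbf o$ denotes the values of the other parents of $Y$. Independence given all other variables would imply, by positivity, that $f(y\mid x,\mathbf o)/f(y\mid x',\mathbf o)$ does not depend on $y$. Both terms are densities in $y$, so the ratio would be one. This contradicts minimality.

As $G$ is Markovian and $X,Y$ are not adjacent in it, they must have a common child $C$ in $G$. The pairs $X,C$ and $Y,C$ are inseparable, so $X,Y,C$ is a triangle of $H$. The parents in $G$ of one of $X,Y$ separate these two variables and do not include $C$. By triangle faithfulness, $C$ is a collider on $\langle X,C,Y\rangle$ in $H$. □

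The next lemma controls the dependencies of a model with small weights.

**Lemma 3.** *Consider linear Gaussian models on a fixed DAG. Suppose that, as $\varepsilon\to0$, all noise variances are $1+O(\varepsilon)$ and each edge $X-Y$ has weight $\varepsilon g_{XY}+O(\varepsilon^2)$, where $g_{XY}=g_{YX}\ne0$. For every set $\mathbf S$ containing neither $X$ nor $Y$:*

1. *$\operatorname{Var}(X\mid\mathbf S)=1+O(\varepsilon)$.*
2. *If $X,Y$ are adjacent, then $\operatorname{Cov}(X,Y\mid\mathbf S)=\varepsilon g_{XY}+O(\varepsilon^2)$.*
3. *If they are not adjacent, then*

$$
\operatorname{Cov}(X,Y\mid\mathbf S)=\varepsilon^2\sum_W g_{XW}g_{WY}\big(\mathbf 1\{W\notin\mathbf S\}-\mathbf 1\{X\to W\leftarrow Y\}\big)+O(\varepsilon^3),
$$

*where $W$ ranges over their common neighbors.*

**Proof.** The precision matrix is $K=(I-\Lambda)^{\mathsf T}\Omega^{-1}(I-\Lambda)$, where the rows of $\Lambda$ contain the weights of the equations and $\Omega$ is the diagonal matrix of noise variances. Its diagonal entries are $1+O(\varepsilon)$. For adjacent variables, $K_{XY}=-\varepsilon g_{XY}+O(\varepsilon^2)$. For non-adjacent variables, $K_{XY}=\varepsilon^2\sum_W g_{XW}g_{WY}+O(\varepsilon^3)$, with the sum taken over common children.

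The covariance matrix given $\mathbf S$ is the inverse of the principal submatrix of $K$ on the complement of $\mathbf S$. Write this submatrix as $\Delta-E$, where $\Delta$ is its diagonal. Since $E=O(\varepsilon)$, the inverse equals

$$
\Delta^{-1}+\Delta^{-1}E\Delta^{-1}+\Delta^{-1}E\Delta^{-1}E\Delta^{-1}+O(\varepsilon^3).
$$

Its entries give the three statements. □

**Theorem 3.** *The edges of $D$ can be exactly the hidden edges if and only if $D$ has no triangle. A Gaussian model with at most six additional variables per class suffices.*

**Proof.** Necessity is Theorem 1. For sufficiency, let the sources of $D$ be independent standard normal variables.

Order the classes by the length of the longest directed path ending in a member. This length is the same for all members of a class and is smaller for their parents. Table 1 therefore defines DAGs $G$ and $H$. Within a class, a topological order is $A,M,B,Y,F,\mathbf U,Z,C$ for $G$, and $Z,Y,\mathbf U,C,M,A,B,F$ for $H$. The skeleton of $H$ is the disjoint union of those of $G$ and $D$.

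We define the model class by class. Let $T$ be the sum of the variables in $\mathbf X$, let $\varepsilon>0$, and put $v=1+\varepsilon^2$. All noise terms are independent, with variance one unless stated otherwise.

**(1) The class and its mediators.** Set

$$
A=\varepsilon T+e_A,\quad M=\varepsilon A+e_M,\quad B=\varepsilon M+e_B,\quad Y=\varepsilon B+e_Y.\tag{3}
$$

If $r\geq1$, put $p=1/(rv)$ and set

$$
F=\varepsilon(p+\varepsilon^2)M-\varepsilon Y+e_F,\qquad U_i=\varepsilon F+e_i.\tag{4}
$$

The $e_i$ have a common variance $\tau$, chosen in the next step.

By (3), $M=\varepsilon^2T+\xi$ and $Y=\varepsilon^2M+\zeta$, where $\xi$ and $\zeta$ are independent with variance $v$. Consequently,

$$
\begin{aligned}
Y&=\varepsilon^4T+\tilde Y, & \tilde Y&=\varepsilon^2\xi+\zeta,\\
F&=\varepsilon^3pT+\tilde F, & \tilde F&=\varepsilon p\xi-\varepsilon\zeta+e_F.
\end{aligned}
$$

**(2) The variable $Z$.** This step is skipped if $r=0$. We have

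$$
\varphi:=\operatorname{Var}\tilde F=1+\varepsilon^2v(1+p^2),\qquad
\operatorname{Cov}(\tilde Y,\tilde F)=-\varepsilon v(1-\varepsilon^2p)<0.
$$

Write $\tilde Y=-h\tilde F+\omega$, where $h=\varepsilon v(1-\varepsilon^2p)/\varphi>0$, and where $\omega$ is independent of $\tilde F$ and has variance $\rho>0$. Then

$$
Y=\varepsilon^4T-h\tilde F+\omega,\qquad U_i=\varepsilon^4pT+\varepsilon\tilde F+e_i.\tag{5}
$$

Here $\tilde F,\omega,e_1,\dots,e_r$ are independent of each other and of the variables defined before this class. The density of $\tilde F$ at $z$, given $T,Y,\mathbf U$, is proportional to $\exp(-q/2)$, with

$$
q=\frac{z^2}{\varphi}+\frac{(Y-\varepsilon^4T+hz)^2}{\rho}+\sum_{i=1}^r\frac{(U_i-\varepsilon^4pT-\varepsilon z)^2}{\tau}.
$$

The coefficient of $zT$ is $2\varepsilon^4(r\varepsilon p/\tau-h/\rho)$. Choose $\tau=\varepsilon\rho/(vh)>0$, which makes it zero. This is possible because $h$ and $\rho$ do not depend on $\tau$.

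The conditional distribution now does not involve $T$. Draw $Z$ from it with new noise:

$$
Z=\frac1\kappa\Big(-\frac h\rho Y+\frac\varepsilon\tau\sum_iU_i\Big)+e_Z,\qquad
\operatorname{Var}e_Z=\frac1\kappa,\qquad
\kappa=\frac1\varphi+\frac{h^2}\rho+\frac{r\varepsilon^2}\tau.\tag{6}
$$

Given $T$, the vectors $(Z,Y,\mathbf U)$ and $(\tilde F,Y,\mathbf U)$ have the same distribution. By (5),

$$
f(Y,\mathbf U\mid T)\,f(Z\mid Y,\mathbf U)=f(Z)\,f(Y\mid T,Z)\prod_i f(U_i\mid T,Z).\tag{7}
$$

**(3) The variable $C$.** Let $m$ and $s^2$ be the conditional mean and variance of $M$ given $T,Y,\mathbf U$. Set

$$
C=\varepsilon M+m/\varepsilon+e_C,\qquad \operatorname{Var}e_C=s^2.\tag{8}
$$

Equations (3), (4), (6) and (8), over all classes, define a linear Gaussian model with DAG $G$. Let $P$ be its distribution.

**(4) $H$ is Markovian.** No equation in (3) or (4) contains two of $A,B,F$. The density of the variables of one class, including its additional variables, given all earlier variables is therefore

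$$
\begin{aligned}
&\big[f(Y,\mathbf U\mid T)\,f(Z\mid Y,\mathbf U)\big]\,
\big[f(M\mid T,Y,\mathbf U)\,f(C\mid T,Y,\mathbf U,M)\big]\\
&\qquad\times f(A\mid T,M)\,f(B\mid M,Y)\,f(F\mid M,Y,\mathbf U).
\end{aligned}
$$

Apply (7) to the first bracket, which is simply $f(Y\mid T)$ if $r=0$. Apply Lemma 2 to the second. The result is the factorization according to $H$.

**(5) $G$ is adjacency faithful for small $\varepsilon$.** We check the hypotheses of Lemma 3. The quantities $\varphi,\rho,\tau,\kappa$ are $1+O(\varepsilon^2)$, while $h=\varepsilon+O(\varepsilon^3)$ and $p=1/r+O(\varepsilon^2)$. This covers (3), (4) and (6).

To treat (8), note that $s^2$ and the coefficients of $m$ do not depend on the distribution of $T$. We may thus apply Lemma 3 to (3) and (4) alone, with a standard normal source $T$. It gives $s^2=1+O(\varepsilon)$.

The coefficient of a regressor $R$ in $m$ is $\operatorname{Cov}(M,R\mid\mathbf S)/\operatorname{Var}(R\mid\mathbf S)$, where $\mathbf S$ contains the other regressors. Lemma 3 yields:

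- $\varepsilon^2+O(\varepsilon^3)$ for $T$, through the non-collider $A$;
- $\varepsilon^2+O(\varepsilon^3)$ for $Y$, through the non-collider $B$, since the unconditioned collider $F$ contributes zero;
- $\varepsilon^2/r+O(\varepsilon^3)$ for $U_i$, through the non-collider $F$.

All weights in (8) therefore have the required form, and Lemma 3 applies to the whole of $G$. There are finitely many conditioning sets. By part 2 of the lemma, $G$ is adjacency faithful for all sufficiently small $\varepsilon$.

**(6) $H$ is minimal.** An edge shared with the skeleton of $G$ joins inseparable variables. The remaining edges are those of $D$. By steps (1) and (2), their weights in $H$ are $\varepsilon^4$ or $\varepsilon^4p$, which are non-zero.

**(7) $H$ is triangle faithful.** The skeleton of $G$ is bipartite, with $\mathbf V$ and the variables $M$ on one side. Every triangle of $H$ thus contains an edge $X\to V$ of $D$. Its third variable lies outside $\mathbf V$, because $D$ has no triangle.

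Consider the neighbors in $\mathbf V$ of the additional variables. A variable $M$ has none. Those of $A$ form a parent set of $D$, which contains no edge because $D$ has no triangle. Those of $B$, $F$ and $Z$ lie in one class, which contains no edge because its members have the same parents. The third variable is therefore a variable $C$, and the only edges of $D$ among its neighbors lead from the parent set to the class. Hence the variable $C$ of the class of $V$ is the unique common neighbor of $X$ and $V$. It is their common child in both DAGs.

The pairs $X,C$ and $V,C$ are inseparable. For every $\mathbf S$ containing $C$, part 3 of Lemma 3 gives

$$
\operatorname{Cov}(X,V\mid\mathbf S)=-\varepsilon^2g_{XC}\,g_{VC}+O(\varepsilon^3),
$$

which is non-zero for small $\varepsilon$. This proves triangle faithfulness. □

**Theorem 4.** *At most $\lfloor n^2/4\rfloor$ edges are hidden, and $\lfloor(n-6)^2/4\rfloor$ arbitrarily strong edges can be hidden behind fewer than $5n/2$ others.*

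**Proof.** Mantel's theorem [7] states that a graph on $n$ vertices without triangles has at most $\lfloor n^2/4\rfloor$ edges. With Theorem 1, it gives the upper bound.

Let $a=\lceil(n-6)/2\rceil$ and $b=\lfloor(n-6)/2\rfloor\ge2$. Apply the preceding construction to the DAG with all edges from $a$ sources to $b$ sinks. There are $n$ variables and $ab=\lfloor(n-6)^2/4\rfloor$ hidden edges. By Table 1, $G$ has $2a+3b+5<5n/2$ edges.

Fix a suitable $\varepsilon$ and change the variance of the $a$ sources to $\sigma^2$. All other conditional distributions in both factorizations stay the same. Each conditional covariance used in steps (5) and (7) is a rational function of $\sigma^2$ that is non-zero at $\sigma^2=1$. So $G$ remains adjacency faithful and $H$ admissible for all but finitely many $\sigma^2>0$.

In $H$, the parents of each of the $b$ variables are independent. If a hidden edge has weight $\beta>0$ and its child has noise variance $\eta$, its partial correlation given the other parents is $\beta\sigma/\sqrt{\beta^2\sigma^2+\eta}$. This tends to one as $\sigma\to\infty$. □

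**Theorem 5.** *Two minimal Markovian DAGs without triangles can have, respectively, fewer than $4n$ edges and at least $\lfloor(n-8)^2/4\rfloor$ further adjacencies.*

**Proof.** Let $a=\lceil(n-8)/2\rceil$ and $b=\lfloor(n-8)/2\rfloor$.

**(1) The first explanation.** Take independent standard normal sources $\mathbf X=\{X_1,\dots,X_a\}$ and $Z$. For $i=1,\dots,b$, let

$$
L_i=\sqrt{3/(4b)}\,Z+e_i,\qquad \operatorname{Var}e_i=\tfrac14 .
$$

Abbreviate $T=\sum_jX_j$ and $L=b^{-1/2}\sum_iL_i$, so that $L$ is standard normal. With independent standard normal noise, set

$$
\begin{aligned}
Y_1&=5T+L+e_{Y_1}, & N&=3Y_1+e_N,\\
Y_2&=3T+L+N+e_{Y_2}, & Y_3&=L-N+e_{Y_3}.
\end{aligned}
$$

Write $\mathbf Y=\{Y_1,Y_2,Y_3\}$. Given $\mathbf X$, the density of $L,N,\mathbf Y$ is proportional to $\exp(-Q/2)$, with

$$
Q=L^2+(Y_1-5T-L)^2+(N-3Y_1)^2+(Y_2-3T-L-N)^2+(Y_3-L+N)^2.
$$

The terms in $LN$ cancel. Completing squares gives $Q=4(L-\lambda)^2+3(N-\nu)^2+R$, where

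$$
\lambda=\frac{Y_1+Y_2+Y_3-8T}{4},\qquad \nu=\frac{3Y_1+Y_2-Y_3-3T}{3},
$$

$$
R=(Y_1-5T)^2+9Y_1^2+(Y_2-3T)^2+Y_3^2-4\lambda^2-3\nu^2 .
$$

In $R$, the coefficient of $TY_1$ is $-10+4+6=0$, and that of $TY_2$ is $-6+4+2=0$. Hence

$$
f(\mathbf Y\mid\mathbf X)=f(Y_3\mid\mathbf X)\,f(Y_2\mid Y_3)\,f(Y_1\mid Y_2,Y_3).\tag{9}
$$

Apply Lemma 2 with $\varepsilon=1$ to each factor. This adds a sink $C_3$ with parents $\mathbf X,Y_3$, a sink $C_2$ with parents $Y_2,Y_3$, and a sink $C_1$ with parents $\mathbf Y$. The resulting DAG $G$ has $a+b+8=n$ variables and $3a+4b+9<4n$ edges.

**(2) The second explanation.** By (9) and Lemma 2, the distribution of $\mathbf X,\mathbf Y,C_1,C_2,C_3$ factorizes according to

$$
\mathbf X\to C_3\to Y_3\to C_2\to Y_2\to C_1\to Y_1,\qquad Y_3\to C_1 .
$$

Given $\mathbf X,\mathbf Y$, the remaining variables are independent of the $C_i$. Moreover, $L$ and $N$ are conditionally independent, and $L$ has conditional mean $\lambda$ and variance $1/4$.

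The component of $(L_1,\dots,L_b)$ orthogonal to $(1,\dots,1)$ is independent of $L,N,\mathbf X,\mathbf Y$. It has variance $1/4$ in every unit direction of that subspace. Given $\mathbf X,\mathbf Y,N$, the vector $(L_1,\dots,L_b)$ therefore has covariance $I/4$. Its entries are conditionally independent, each with mean $\lambda/\sqrt b$.

Complete $H$ by giving $N$ and each $L_i$ the parents $\mathbf X,\mathbf Y$, and by giving $Z$ the parents $L_1,\dots,L_b$. The latter set is the Markov blanket of $Z$ in $G$, so $H$ is Markovian. Each of the $ab$ edges $X_j\to L_i$ has weight $-2/\sqrt b\ne0$, and none of these adjacencies occurs in $G$.

**(3) Triangles and minimality.** The skeleton of $H$ is bipartite, with $\mathbf X,\mathbf Y,Z$ on one side. The only edges of $G$ that do not respect this bipartition are $X_j\to Y_1$ and $X_j\to Y_2$. The neighbors of $X_j$ in $G$ are $Y_1,Y_2,C_3$, which are pairwise non-adjacent. So neither DAG has a triangle. Deleting any edges of weight zero makes both minimal and preserves the stated bounds. □

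## Appendix B. The six-variable example

We verify the dependencies claimed in Sections 3 and 6, for every $\sigma>0$. Let $\mathbf S$ be the conditioning set, and let $a,b\in\{0,1\}$ indicate whether $A$ and $B$ belong to it. Integrating out $A$ or $B$ deletes its term from (2). After conditioning on or integrating out these two variables, the precision matrix of $(X,Y,M,C)$ is

$$
K=\begin{pmatrix}
\sigma^{-2}+\frac34+\frac a2&\frac14&\frac a2&-\frac12\\
\frac14&\frac34+\frac b2&\frac b2&-\frac12\\
\frac a2&\frac b2&2+\frac{a+b}2&-1\\
-\frac12&-\frac12&-1&1
\end{pmatrix}.
$$

For a pair of these four variables, let $\mathbf R$ consist of those of the other two that are not in $\mathbf S$. The conditional covariance of the pair has the opposite sign of its entry in the Schur complement that eliminates $\mathbf R$.

**The pair $X,Y$ with $C\in\mathbf S$.** The entry is $\frac14$ or $\frac14-ab/(4K_{MM})$. It is at least $\frac16$.

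**The pairs $V,C$ with $V\in\{X,Y,M\}$.** The entry is $K_{VC}+K_{V\mathbf R}\,x$, where $K_{\mathbf{RR}}\,x=-K_{\mathbf RC}$. This system has at most two unknowns, and Cramer's rule shows that they are positive. Since $K_{\mathbf{RR}}$ has non-negative entries, it follows that $x_X,x_Y\le\frac23$ and $x_M\le\frac12$ whenever they occur. The entry is thus at most $-\frac12+\frac16+\frac14<0$ for $V=X,Y$, and at most $-1+\frac23<0$ for $V=M$.

**The pairs $X,A$ and $M,A$.** By (2), $A$ equals $(X+M)/2$ plus noise that is independent of all other variables. Both conditional covariances are therefore positive if $\operatorname{Cov}(X,M\mid\mathbf S)\ge0$. This is trivial if $X$ or $M$ is in $\mathbf S$. Otherwise there are two cases:

- If $C\notin\mathbf S$, only the chain in (1) is involved. Its precision matrix is positive definite with non-positive off-diagonal entries, so all conditional covariances are non-negative.
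- If $C\in\mathbf S$, then, since $a=0$, the entry for $X,M$ is $0$ or $-b/(8K_{YY})\le0$.

The same argument applies to the pairs $Y,B$ and $M,B$. Hence $G$ is adjacency faithful and $H$ is triangle faithful.

**The 2-1 CI pattern.** The CI $X\perp\!\!\!\perp Y\mid A$ follows from $G$, and is strict because $\operatorname{Cov}(X,Y)=\sigma^2$. The CI $A\perp\!\!\!\perp Y\mid X,C$ follows from $H$. It is strict because

$$
\operatorname{Cov}(A,Y)=\sigma^2+1,\qquad \operatorname{Cov}(A,Y\mid X)=1,\qquad \operatorname{Cov}(A,Y\mid C)=\tfrac12\operatorname{Cov}(X,Y\mid C)\ne0.
$$
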